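# STABILITY AS A MINIMAX ESTIMATE OF THE ERROR OF HYPOTHESES BASED ON SIMILARITY

Claude

*Autonomous unpublished manuscript*

The relation between the stability of a hypothesis and its error is studied. The hypothesis is the similarity, in an arbitrary semilattice, of $n$ independent identically distributed examples. Its error $R_n$ is the probability that one more example fails to confirm it. Let $L=\ln(1/\delta)$. The integral stability $\sigma$ is shown to satisfy $nR_n/2-L\le\ln(1/\sigma)\le 2nR_{\lfloor n/2\rfloor}+L+\ln4$ with probability at least $1-2\delta$. From a weighted stability index a statistic is constructed that lies, with the same probability, between $R_n$ and $R_{n-\ell}+\varepsilon$. When $\ell<n$, $L\to\infty$ and $L=o(\ell)$, the excess is $\varepsilon=(1+o(1))\min_{0<t\le\ell}\,(2L/t+t/(4n))$. It is proved that in this regime no function of the sample has an asymptotically smaller worst-case excess, even for Boolean data. The bounds extend to all monotone prediction rules, including the JSM rule with fixed negative examples. For Boolean data, a randomized linear-time algorithm attains the same asymptotic excess.

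## 1. SIMILARITY, PREDICTION RULES, AND THEIR ERRORS

In the JSM method and in formal concept analysis, a hypothesis is the common part of several examples. Common parts are formed by a similarity operation $\sqcap$, the meet of a semilattice with order $\sqsubseteq$. An object $x$ *confirms* a hypothesis $h$ if $h\sqsubseteq x$. As examples accumulate, their similarity decreases and more objects confirm it. Our probabilistic bounds use only this property.

**Definition 1.1.** A *monotone rule* assigns to every finite sample $S$ of objects a set of objects $C(S)$. This set does not depend on the order of $S$, and $C(S)\subseteq C(S')$ whenever $S$ is a subsample of $S'$. The relation $x\in C(S)$ is assumed to be jointly measurable.

Three examples should be kept in mind.

1. The *similarity rule* of a semilattice is $C(x_1,\dots,x_k)=\{x:x_1\sqcap\dots\sqcap x_k\sqsubseteq x\}$, with $C(\varnothing)=\varnothing$. In the *Boolean case*, objects are subsets of a finite set of attributes and $\sqcap$ is intersection. The semilattices of intervals and of sets of graphs in [1] are other instances.

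2. Any closure operator, such as the convex hull or the linear span, is a monotone rule.

3. Fix the negative examples. Let $C(S)$ consist of the objects that the JSM method [1, Definitions 1.3 and 1.4] predicts to be positive when the positive examples are $S$. A new positive example destroys no head of a (+)-hypothesis and creates no (−)-hypothesis. This rule, which uses all the generated hypotheses together, is therefore monotone.

Throughout, the rule is fixed in advance and the examples $X_1,X_2,\dots$ are independent, with a common unknown distribution $\mu$. We write $S_k=(X_1,\dots,X_k)$.

**Definition 1.2.** The *error* of a sample $S$ is $R(S)=1-\mu(C(S))$, and $R_k=R(S_k)$.

The numbers $R_k$ are random, and $R_0\ge R_1\ge\cdots$. For the similarity rule, $1-R_n$ is the probability that the next example confirms the hypothesis. We take this as the meaning of its degree of substantiation.

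## 2. STABILITY AND ERROR: MOTIVATION AND EARLIER WORK

Kuznetsov [1, 2] proposed to judge a hypothesis by the share of subsamples that reproduce it. He supported the proposal by an analogy with the jackknife and by an experiment. A version with an arbitrary sampling rate was studied in [3], reproducibility across samples was tested experimentally in [4], and approximate computation was treated in [5]. We ask whether stability does estimate the degree of substantiation, and whether any other statistic does so better. There are three established alternatives.

The first is to withhold $\ell$ examples for testing. This estimates $R_{n-\ell}$ with accuracy of order $\ell^{-1/2}$. Maurer's sequential version [6] has a margin of the same order.

The second is the leave-one-out estimate, which goes back to the formulas of Good [7] and Efron [8]. Its mean square error is small if deleting one example changes $C(S)$ little on average [9–11]. Semilattices need not have this property, and the estimate can then be wrong by a constant (Proposition 5.1). Feldman, Kale, Raman, Talwar and Tewari [11] give data-dependent events whose probability no procedure can estimate.

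The third uses the size $k_n$ of a smallest subsample that reproduces the hypothesis [12–15]. For a class of rules containing the similarity rules, Calafiore [15] obtains $R_n\le k_n/n+\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$, for $\delta\le1/2$. The converse bounds of Campi and Garatti [13] need nondegeneracy assumptions. Without such assumptions, $k_n/n$ can be far above the error. For instance, let each example lack exactly one of $\lfloor n/(10\ln n)\rfloor$ attributes, chosen uniformly. With high probability $k_n/n$ is about $1/(10\ln n)$, whereas stability is close to 1 and Corollary 4.3 certifies an error of order $1/n$.

Below, stability is bounded on both sides in terms of the error, with no assumption on dimension, nondegeneracy or sensitivity to deletions. The first inequality starts from the double counting familiar from [8, 13, 15]. The main contributions are the converse inequality and the proof that the two together are asymptotically optimal, including the constant.

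## 3. DEFINITIONS AND THE MAIN THEOREM

A set $D$ of positions in a sample is *removable* if every example at these positions belongs to $C(T)$, where $T$ is the remaining subsample. For the similarity rule and a nonempty sample, this means that $T$ is nonempty and has the same similarity as the whole sample. The level index $I_j$ of [1] is the share of removable sets among the sets of size $n-j$.

Let $0<q<1$, $p=1-q$ and $z=q/p$.

**Definition 3.1.** Delete each example of $S$ independently with probability $q$. The *weighted stability index* $J_q(S)$ is the probability that the deleted set is removable. For $S=S_n$ we omit the argument:

$$J_q=\sum_{j=0}^n\binom nj p^jq^{n-j}I_j .$$

The empty set is removable, so $J_q>0$. For closed itemsets, $J_q$ is the robustness of [3]. We call $\sigma=J_{1/2}$ the *integral stability*. The original index $I_\Sigma$ ignores subsamples of sizes $0$, $1$ and $n$, and differs from $\sigma$ by at most $(n+2)2^{-n}$.

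Fix $0<\delta<1/2$ and put $L=\ln(1/\delta)$.

**Definition 3.2.** A function $U$ of the ordered sample $S_n$, possibly randomized, is a *certificate with excess $\varepsilon$ at lag $\ell$* for a class of rules and distributions if, throughout this class,

$$\mathbf P(U<R_n)\le\delta,\qquad \mathbf P(U>R_{n-\ell}+\varepsilon)\le\delta .$$

Thus $U$ bounds the present error, and it is not much larger than the true error $\ell$ examples earlier. A certificate *for the Boolean case* must work for every number of attributes and every distribution.

The certificate supplied by stability is

$$U_q=\frac{1-(\delta J_q)^{1/n}}{q}\ \le\ \frac{\ln(1/J_q)+L}{qn}. \tag{1}$$

**Theorem 3.1.** Let $n,\ell,\delta$ vary so that $\ell<n$, $L\to\infty$ and $L/\ell\to0$. Put

$$\tau=\min\{\ell,\sqrt{8nL}\},\qquad \Phi=\frac{2L}{\tau}+\frac{\tau}{4n}=\min_{0<t\le \ell}\Big(\frac{2L}{t}+\frac{t}{4n}\Big).$$

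1. There is $q\sim\tau/n$, depending only on $n,\ell,\delta$, such that $U_q$ is a certificate with excess $(1+o(1))\Phi$ at lag $\ell$ for all monotone rules and all distributions.
2. Every certificate for the Boolean case has excess at least $(1-o(1))\Phi$ at lag $\ell$.

For comparison, Hoeffding's inequality applied to $\ell$ withheld examples gives excess $\sqrt{2L/\ell}$. When $\ell=o(\sqrt{nL})$, stability gives the square of this number. When $\ell\ge\sqrt{8nL}$, it gives $\sqrt{2L/n}$, which is Hoeffding's excess for an independent test sample of the full size $n$.

The lag itself costs little at most sample sizes. Since $R_k$ is nonincreasing, $\sum_{n\ge\ell}(R_{n-\ell}-R_n)\le\ell$. The mean of this difference over $N<n\le2N$ is therefore at most $\ell/N$. For $\ell$ of order $\sqrt{NL}$, this has the same order as the excess.

Part 1 is proved in §4, in a nonasymptotic form. Part 2 is proved in §5.

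## 4. TWO-SIDED BOUNDS FROM EXPANSION OF THE SAMPLE

**Theorem 4.1.** The following hold for every monotone rule and every distribution.

(a) For $0<q<1$,
$$\mathbf E\big[J_q\,(1-qR_n)^{-n}\big]\le1 .$$

(b) For $0<q<1$ and $\eta>0$,
$$\mathbf E\big[J_q^{-1}\exp\big(-(1+\eta)znR_{\lfloor pn\rfloor}\big)\big]\le2(1+1/\eta).$$

(c) If $t,w$ are positive integers, $t+w\le n$ and $q=t/n$, then
$$\mathbf E\big[J_q^{-1}(1+zR_{n-t-w})^{-n}\big]\le2(1+t/w)\,p^{-w}.$$

To interpret these inequalities, consider a rule that ignores the data and has error $\rho$. For it, $\mathbf EJ_q=(1-q\rho)^n$ and $\mathbf EJ_q^{-1}=(1+z\rho)^n$. The theorem extends both identities, as inequalities, to hypotheses learned from the sample.

We first record how stability changes when a sample is expanded; compare [1, §4]. If $S'$ is obtained from $S$ by adding any $r$ examples, then

$$J_q(S')\ge p^rJ_q(S). \tag{2}$$

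Indeed, all the new examples are retained with probability $p^r$, and a set removable in $S$ stays removable in $S'$.

For each $k$, let $D_k$ be the random set of positions deleted from $S_k$, and let $T_k$ be the retained subsample. The random variable

$$\mathbf 1\{D_k\text{ is removable in }S_k\}\,/\,J_q(S_k)$$

has conditional mean 1 given $S_k$. It is therefore the density of a probability measure. Let $\nu_k$ be the law of the pair $(|T_k|,R(T_k))$ under that measure.

**Lemma 4.2.** For every $N$ and every measurable $\varphi\ge0$,

$$\mathbf E\,\frac{\varphi(|T_N|,R(T_N))}{J_q(S_N)}\le\sum_{k=0}^N\binom Nk\int\varphi(m,\rho)\,(z\rho)^{N-k}\,d\nu_k(m,\rho).$$

*Proof.* Let $O=\{i\in D_N:X_i\notin C(T_N)\}$. Fix a set $B$ of $N-k$ positions. Let $S'$ consist of the examples outside $B$, and let $T'$ be its retained part. The event $O=B$ is the intersection of three events:

- $B\subseteq D_N$, in which case $T_N=T'$;
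- $X_i\notin C(T')$ for all $i\in B$;
- $D_N\setminus B$ is removable in $S'$.

By (2), $1/J_q(S_N)\le p^{-(N-k)}/J_q(S')$. Given $S'$ and $D_N\setminus B$, the first two events have joint probability $(qR(T'))^{N-k}$. The indicator of the third, divided by $J_q(S')$, is the density that defines $\nu_k$.

Hence the event $O=B$ contributes at most $\int\varphi(m,\rho)(z\rho)^{N-k}d\nu_k$ to the expectation. Summing over $B$ gives the lemma. □

*Proof of Theorem 4.1.* (a) Fix a set of $r$ positions, with remaining subsample $T$. Given $T$, this set is removable with probability $(1-R(T))^r$. Also $R_n\le R(T)$, and $T$ is distributed as $S_{n-r}$. The expectation is thus at most

$$\mathbf E\sum_{r=0}^n\binom nr\frac{q^r(1-R_{n-r})^rp^{n-r}}{(1-qR_{n-r})^n}
=\mathbf E\sum_{r=0}^n\binom nr\pi_r^r(1-\pi_r)^{n-r},$$

where $\pi_r=1-p/(1-qR_{n-r})\in[0,1]$.

Fix the sample. Then $\pi_0\ge\pi_1\ge\dots\ge\pi_n$. Take $n$ independent uniform points in $[0,1]$, and let $F(x)$ count those in $[0,x]$. The last sum is the expected number of $r$ with $F(\pi_r)=r$. There is at most one such $r$, because $F(\pi_r)-r$ is strictly decreasing. This proves (a).

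For (b) and (c) we use two facts. First, $J_q$ is a symmetric function of the sample. So, given $|T_N|=m$, the pair $(J_q(S_N),R(T_N))$ is distributed as $(J_q(S_N),R_m)$. Second, a binomial variable with parameters $n,q$ is at most $\lceil qn\rceil$ with probability at least $1/2$ [16].

(b) Apply Lemma 4.2 with $N=n$ and $\varphi(m,\rho)=e^{-(1+\eta)zn\rho}$. With $r=n-k$ and $x=zn\rho$,

$$\binom nk(z\rho)^r\varphi(m,\rho)\le\frac{x^r}{r!}e^{-(1+\eta)x}\le(1+\eta)^{-r}.$$

The right side of the lemma is therefore at most $1+1/\eta$. Since $|T_n|\ge\lfloor pn\rfloor$ with probability at least $1/2$, the left side is at least half of the expectation in (b).

(c) For an integer $0\le m_0\le n$, apply the lemma with $\varphi(m,\rho)=\mathbf 1\{m\ge m_0\}(1+z\rho)^{-N}$, and sum over $N=n-w+1,\dots,n$. Only the values $m_0\le k\le n$ contribute. For each of them, the negative binomial series gives

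$$\sum_{N\ge k}\binom Nk(z\rho)^{N-k}(1+z\rho)^{-N}=1+z\rho\le\frac1p .$$

Consequently,

$$\sum_{N=n-w+1}^n\mathbf E\,\frac{\mathbf 1\{|T_N|\ge m_0\}}{J_q(S_N)\,(1+zR(T_N))^{N}}\le\frac{n-m_0+1}{p}. \tag{3}$$

Take $m_0=n-t-w+1$. For each $N$ in the sum, $|D_N|\le t$ with probability at least $1/2$, and then $|T_N|\ge m_0$. By (2), $1/J_q(S_N)\ge p^{w-1}/J_q(S_n)$. Each of the $w$ terms in (3) is thus at least $p^{w-1}/2$ times the expectation in (c). The right side of (3) is $(t+w)/p$, and (c) follows. □

Markov's inequality, applied to (a) and (b) with $q=1/2$ and $\eta=1$, gives the statistical meaning of integral stability.

**Corollary 4.3.** For every monotone rule and distribution, with probability at least $1-2\delta$,

$$\tfrac12nR_n-L\ \le\ \ln\frac1\sigma\ \le\ 2nR_{\lfloor n/2\rfloor}+L+\ln4 .$$

In particular, fix the rule, the distribution and $0\le\gamma\le1$. Then $\ln(1/\sigma)=O(n^\gamma)$ in probability if and only if $R_n=O(n^{\gamma-1})$ in probability. The case $\gamma=0$ says that stability stays away from zero exactly when the error is $O(1/n)$.

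A smaller deletion rate gives a much more precise statement.

**Theorem 4.4.** Let $t,w$ be positive integers, $t+w\le n$, $q=t/n$ and $\rho=R_{n-t-w}$. For every monotone rule and distribution, each of the two inequalities

$$R_n\ \le\ U_q\ \le\ \rho+\frac{2L+\ln(2+2t/w)}{t}+\frac{t\rho(1-\rho)+w}{n-t}$$

holds with probability at least $1-\delta$.

*Proof.* If $R_n>U_q$, then $J_q(1-qR_n)^{-n}>1/\delta$. By (a), this has probability at most $\delta$.

By (c), with probability at least $1-\delta$,

$$(\delta J_q)^{1/n}\ge\frac{e^{-g}}{1+z\rho},\qquad g=\frac{2L+\ln(2+2t/w)+w\ln(1/p)}{n}.$$

On this event, using $e^{-g}\ge1-g$,

$$U_q\le\frac gq+\frac{\rho}{p+q\rho}\le\frac gq+\rho+z\rho(1-\rho).$$

It remains to use $\ln(1/p)\le z=t/(n-t)$. □

*Proof of Theorem 3.1, part 1.* The assumptions give $L=o(\tau)$ and $\tau=o(n)$. Take $t=\lfloor\tau(1-2/L)\rfloor$ and $w=\lceil t/L\rceil$. Eventually $t+w\le\tau\le\ell$, so $\rho\le R_{n-\ell}$. Moreover $t\sim\tau$, $w=o(\tau)$, $\ln(2+2t/w)=o(L)$ and $\rho(1-\rho)\le1/4$. Theorem 4.4 now gives the excess $(1+o(1))\Phi$. □

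## 5. IMPOSSIBILITY OF A MORE ACCURATE ESTIMATE

We prove part 2 of Theorem 3.1 by Le Cam's method of two hypotheses. The obstacle for any certificate is that an attribute shared by all objects looks the same as an attribute shared by the sample by accident. Accidental similarities of independent attributes were studied by Vinogradov [17]. A single constant coordinate hidden among random ones is used in [11] to obtain a constant lower bound. Here many such attributes are hidden, and the frequencies are tuned to the lag.

*Proof of Theorem 3.1, part 2.*

**1. The distributions.** There are $M$ attributes of the first kind, among which a subset $K$ is distinguished, and $n^3$ attributes of the second kind. An example has one of two types.

- With probability $\vartheta$ it is *exceptional*. It then lacks exactly one attribute, chosen uniformly among those of the second kind.
- Otherwise it is *ordinary*. It then lacks each attribute of the first kind outside $K$ independently with probability $\alpha$, and has all other attributes.

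Let $Z_k$ count the attributes of the first kind outside $K$ that are common to $X_1,\dots,X_k$. For $1\le k\le n$,

$$0\le(1-R_k)-(1-\vartheta)(1-\alpha)^{Z_k}\le n^{-2}. \tag{4}$$

**2. The parameters.** Passing to a subsequence, we may assume that $\tau^2/(8nL)\to c\in[0,1]$. Put $\theta=0$ if $c=0$, and $\theta=1/2$ otherwise. Let

$$\kappa=1-\theta,\qquad v=\frac{\theta\kappa}{n},\qquad s=\begin{cases}2L/\tau^2-v,&c<1,\\0,&c=1.\end{cases}$$

In all cases $\Phi\asymp L/\tau\to0$, and

$$\tau^2(v+s)\sim2L,\qquad\tau(2v+s)\sim\Phi. \tag{5}$$

Fix $3/4<\beta<1$ and put $a=\beta\tau v$. If $\theta=1/2$, then $na=\beta\tau/4$ and $\sqrt n=o(\tau)$.

If $c=1$, put $M=d=\alpha=0$. If $c<1$, then eventually $\tau=\ell$ and $s\asymp L/\tau^2$, and we put

$$\alpha=\kappa^{-1}\sqrt{s/\tau},\qquad d=\lceil\beta\tau\sqrt{s\tau}\,\rceil,\qquad M=\lceil\tau(1-\alpha)^{-\kappa n}\rceil .$$

In the latter case $\alpha\tau\asymp\sqrt{L/\tau}\to0$ and $d\asymp\sqrt{L\tau}$, so that $\sqrt\tau=o(d)$ and $d=o(\tau)$. Also $\alpha n\ge\mathrm{const}\cdot(n/L)^{1/4}\to\infty$.

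Let $\mathbf P_+$ be the law of the sample for $\vartheta=\theta+a$ and $K=\varnothing$. Let $\mathbf P_-$ be its law for $\vartheta=\theta-a$ and a uniformly random $K$ of size $2d$. The guarantees of a certificate hold for each $K$, and hence under $\mathbf P_-$.

**3. The two laws overlap.** Let $F$ be the number of exceptional examples. Let $Y$ be the number of attributes of the first kind common to all $n$ examples, including those in $K$.

Given $(F,Y)=(f,y)$ with $f<n$ and $y\ge2d$, the sample has the same distribution under both laws. The exceptional positions and the common attributes form uniformly random sets. Each remaining attribute of the first kind has independent absences at rate $\alpha$ in the ordinary examples, conditioned on at least one absence.

Put $\pi_f=(1-\alpha)^{n-f}$. Consider the set $\Gamma$ of integer pairs $(f,y)$ such that

- $f=0$ if $\theta=0$, and $n/2\le f\le n/2+\sqrt n$ otherwise;
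- $y=0$ if $c=1$, and $M\pi_f+d\le y\le M\pi_f+d+\sqrt\tau$ otherwise.

All estimates below are uniform on $\Gamma$. We use a standard consequence of Stirling's formula. If $B$ is binomial with variance $V\to\infty$, and $x$ is an integer with $|x-\mathbf EB|=o(V)$, then

$$\ln\mathbf P(B=x)=-\tfrac12\ln V-(1+o(1))\frac{(x-\mathbf EB)^2}{2V}+O(1).$$

Suppose that $\theta=1/2$. Under either law, $f$ differs from the mean of $F$ by $(1+o(1))na$, and the variance is $(1+o(1))n/4$. Therefore

$$\mathbf P_\pm(F=f)\ge n^{-1/2}\exp\big(-\beta^2\tau^2v/2-o(L)\big).$$

Suppose that $c<1$. Then $\pi_f\to0$ and $M\pi_f\sim\tau$. Given $F=f$, the variable $Y$ is binomial with parameters $M,\pi_f$ under $\mathbf P_+$. Under $\mathbf P_-$, the variable $Y-2d$ is binomial with parameters $M-2d,\pi_f$. The event $Y=y$ is thus a deviation of $\pm(1+o(1))d$ at variance $(1+o(1))\tau$. Therefore

$$\mathbf P_\pm(Y=y\mid F=f)\ge\tau^{-1/2}\exp\big(-\beta^2\tau^2s/2-o(L)\big).$$

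If $\theta=0$, then $F=0$ surely, and if $c=1$, then $Y=0$ surely. Summing over $\Gamma$ and using (5), we obtain in every case

$$\omega:=\sum_{(f,y)\in\Gamma}\min_\pm\mathbf P_\pm(F=f,\,Y=y)\ge e^{-(\beta^2+o(1))L}. \tag{6}$$

**4. The errors differ.** Let $W$ count the attributes of the first kind common to the first $n-\ell$ examples but not to all $n$. If $c=1$, then $W=0$.

Let $c<1$, and suppose that $\ell'$ of the last $\ell$ examples are ordinary. Each of the $M-y$ candidate attributes is counted in $W$ with conditional probability

$$\frac{\pi_f\big((1-\alpha)^{-\ell'}-1\big)}{1-\pi_f}=(1+o(1))\pi_f\alpha\ell' .$$

The conditional mean of $\ell'$ is $\ell(n-f)/n\le\kappa\tau$. Hence $\mathbf E[W\mid f,y]\le(1+o(1))\kappa\alpha\tau^2$. Put $W_0=\kappa\alpha\tau^2/\beta$. By Markov's inequality, eventually

$$\mathbf P(W\le W_0\mid f,y)\ge(1-\beta)/2. \tag{7}$$

This also holds when $c=1$.

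On the event $\{F=f,\ Y=y,\ W\le W_0\}$, formula (4) gives

$$R_n\ge\rho_+:=1-(\kappa-a)(1-\alpha)^y-n^{-2}\quad\text{under }\mathbf P_+,$$

$$R_{n-\ell}\le\rho_-:=1-(\kappa+a)(1-\alpha)^{y-2d+W_0}\quad\text{under }\mathbf P_-.$$

Here $\alpha y\to0$, while $a$, $\alpha d$ and $\alpha W_0$ are $O(\Phi)$. Consequently, by (5),

$$\begin{aligned}\rho_+-\rho_-&=2a+\kappa\alpha(2d-W_0)+o(\Phi)\\&=2\beta\tau v+(2\beta-1/\beta)\tau s+o(\Phi)\ \ge\ (2\beta-1/\beta-o(1))\Phi .\end{aligned}$$

**5. Conclusion.** Suppose that a certificate $U$ has an excess $\varepsilon$ smaller than $\rho_+-\rho_-$ for all pairs in $\Gamma$. Consider a sample with $(F,Y)\in\Gamma$ and $W\le W_0$. If $U<\rho_+$, the first requirement of Definition 3.2 is violated under $\mathbf P_+$. Otherwise $U>\rho_-+\varepsilon$, and the second is violated under $\mathbf P_-$.

The conditional laws of the sample coincide, so (7) gives $2\delta\ge\omega(1-\beta)/2$. This contradicts (6) for large $L$, because $\delta=e^{-L}$ and $\beta<1$. Hence $\varepsilon\ge(2\beta-1/\beta-o(1))\Phi$. Letting $\beta\to1$ completes the proof. □

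The jackknife, which suggested the stability indices, corresponds to the single level $I_{n-1}$. That level is not enough.

**Proposition 5.1.** Let $\delta\le1/10$ and let $n$ be sufficiently large. A certificate for the Boolean case that depends on the data only through $I_{n-1}$ has excess at least $1/2$ at every lag $\ell<n$.

*Proof.* Put $V=n(1-I_{n-1})$. First let the objects be uniform vectors of $\mathbb F_2^n$, each described by the set of linear functionals that vanish on it. For nonempty $S$, the set $C(S)$ is then the linear span.

The rank of $S_n$ equals $n-2$ with probability tending to $\frac49\prod_{i\ge1}(1-2^{-i})>0.128$. In that case $R_n=3/4$, and the linear relations among the examples form a uniformly random two-dimensional subspace. The variable $V$ counts the coordinates on which this subspace vanishes. Its conditional law is therefore within $o(1)$, in total variation, of the binomial law with parameters $n,1/4$. Under this binomial law, the certificate must be at least $3/4$ with probability at least $1-\delta/0.128-o(1)>0.2$.

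Now take the distribution of step 1 with $M=0$ and $\vartheta=1/4$. The law of $V$ is again within $o(1)$ of the same binomial law, but $R_{n-\ell}\le1/4$. So $U\ge R_{n-\ell}+1/2$ with probability greater than $\delta$. □

## 6. COMPUTATION OF A CERTIFICATE IN LINEAR TIME

Exact calculation of integral stability is #P-complete [1]. Additive Monte Carlo approximation is also inadequate for (1), because $J_q$ may be exponentially small. For similarity rules there is an easily computed substitute.

Let $m_i$ be the least $m\le n$ such that $X_i\in C(X_j:j\le m,\ j\ne i)$, with $m_i=\infty$ if there is none. Let $\xi_1>\dots>\xi_n$ be the ordered values of $n$ independent uniform numbers in $[0,1]$, independent of the sample, and put $\xi_\infty=0$. Define

$$\tilde J_q=\prod_{i=1}^n\min\Big\{1,\ \frac{p}{1-\xi_{m_i}}\Big\}. \tag{8}$$

Let $\tilde U_q$ be given by (1) with $\tilde J_q$ in place of $J_q$. In the Boolean case, with $M$ attributes and $n\ge2$, it is computed as follows.

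1. For each attribute, record the first two examples that lack it.
2. For each $i$ and each attribute that $X_i$ lacks, read off the first index $j\ne i$ of an example that lacks it too, or $\infty$ if there is none. Then $m_i$ is the maximum of these values and of the first index different from $i$.
3. Generate the $\xi_i$ from normalized partial sums of exponential variables, and evaluate (8).

This takes $O(nM)$ operations, counting elementary real operations and random draws at unit cost.

**Theorem 6.1.** Let $t,w$ be integers with $1\le w\le t$ and $t+2w\le n$, and let $q=t/n$. For every similarity rule and distribution, $\mathbf P(\tilde U_q<R_n)\le\delta$. With probability at least $1-\delta-e^{-w^2/(3t)}$,

$$\tilde U_q\le R_{n-t-2w}+\frac{2L+\ln(3+t/w)}{t}+\frac{t/4+w}{n-t}.$$

*Proof.* Give the examples independent uniform marks. Let $D(x)$ be the set of positions with marks at most $x$, so that $D=D(q)$ is a deletion at rate $q$. Let $u(x)$ count all $i$ with $X_i\notin C(X_j:j\notin D(x),\ j\ne i)$, and put

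$$\tilde J_q(S)=\exp\Big(-\int_0^q\frac{u(x)}{1-x}\,dx\Big).$$

Renumbering the examples by decreasing marks leaves them independent, identically distributed and independent of the marks. It turns this expression into (8). We may therefore work with the independent marks.

Inequality (2) holds for $\tilde J_q$ when the old examples keep their marks, since each added example increases $u(x)$ by at most 1. We next show that, for a fixed sample,

$$\mathbf E\tilde J_q\le J_q,\qquad\mathbf E\big[\mathbf 1\{D\text{ is removable}\}/\tilde J_q\big]=1. \tag{9}$$

The argument is a continuous-time form of Knuth's estimator [18]. Starting from $G=\varnothing$, examine the positions in order of increasing marks, and add $i$ to $G$ if $G\cup\{i\}$ is removable. Let $G(x)$ be the set obtained by time $x$.

Subsets of removable sets are removable, so a rejected position never becomes admissible later. Thus $G(x)$ is a Markov chain that adds each admissible position at rate $1/(1-x)$. The chain $D(x)$ adds every remaining position at this rate.

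Let $b(G)$ be the number of inadmissible positions outside $G$. On paths that stay removable up to time $q$, the law of $D(\cdot)$ has density

$$\Lambda(G)=\exp\Big(-\int_0^q\frac{b(G(x))}{1-x}\,dx\Big)$$

with respect to the law of $G(\cdot)$. Hence $\mathbf E\Lambda(G)=J_q$ and $\mathbf E[\mathbf 1\{D\text{ is removable}\}/\Lambda(D)]=1$.

For a similarity rule, a position $i\notin G(x)$ is admissible exactly when $X_i\in C(X_j:j\notin G(x),\ j\ne i)$. Since $G(x)\subseteq D(x)$, we get $b(G(x))\le u(x)$. If $D$ is removable, then $G(x)=D(x)$ and $b(G(x))=u(x)$ for all $x\le q$. This proves (9).

The first relation in (9) shows that Theorem 4.1(a) holds for $\tilde J_q$. This gives the first assertion.

The proof of Lemma 4.2 used only (2) and the normalization expressed by the second relation in (9). So (3) also holds for $\tilde J_q$. Apply it with $m_0=n-t-2w$. If $|D|\le t+w$, every $T_N$ in (3) contains the subsample $T^\circ$ of the first $m_0$ retained examples. Using (2) again, we obtain

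$$\mathbf E\,\frac{\mathbf 1\{|D|\le t+w\}}{\tilde J_q(S_n)\,(1+zR(T^\circ))^{n}}\le(3+t/w)\,p^{-w}.$$

Given the marks, $\tilde J_q(S_n)$ is a symmetric function of the retained examples. We may thus replace $T^\circ$ by the $m_0$ examples with the largest marks, which form $S_{m_0}$ after renumbering. Chernoff's bound gives $\mathbf P(|D|>t+w)\le e^{-w^2/(3t)}$. Markov's inequality and the calculation in Theorem 4.4 finish the proof. □

In the regime of Theorem 3.1, apply Theorem 6.1 with $\delta/2$ in place of $\delta$ and with

$$w=\Big\lceil\max\big\{\sqrt{3\tau\ln(2/\delta)},\ \tau/L\big\}\Big\rceil,\qquad t=\lfloor\tau\rfloor-2w .$$

Then $w=o(\tau)$, $\ln(3+t/w)=o(L)$ and $e^{-w^2/(3t)}\le\delta/2$. The linear-time certificate therefore attains the optimal excess $(1+o(1))\Phi$.

## 7. OTHER POSSIBLE FORMULATIONS OF THE PROBLEM

The results leave three questions open.

1) *Selection of one hypothesis among many.* For a fragment $h_0$ specified in advance, the examples containing $h_0$ are, given their number, an independent sample from the conditional distribution. The bounds apply to their similarity. For $N$ prescribed fragments, one replaces $\delta$ by $\delta/N$. We claim no simultaneous guarantee for all individual hypotheses generated by the data, although their joint prediction is covered by example 3 of §1.

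2) *Fixed confidence.* Theorem 4.4 holds for every $\delta$, but the optimal constant has been identified only for $\delta\to0$.

3) *Particular semilattices.* Optimality is meant in the worst case over the number of attributes and the distribution. For a given semilattice, such as that of intervals in a fixed dimension, a smaller excess may be attainable.
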